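\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}
\usepackage{cleveref}

\newtheorem{algorithm}{Algorithm}
\crefname{algorithm}{algorithm}{algorithms}
\Crefname{algorithm}{Algorithm}{Algorithms}

\newcommand{\eoe}{\hfill$\blacksquare$}
\newcommand{\eventually}{\lozenge\,}
\newcommand{\always}{\Box\,}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\init}{\mathit{init}}
\newcommand{\step}{\mathit{step}}
\newcommand{\false}{\mathit{false}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Idle}{\mathit{Idle}}
\newcommand{\Tick}{\mathit{Tick}}
\newcommand{\Start}{\mathit{Start}}
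\newcommand{\Next}{\mathit{Next}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\vu}{\overline{u}}
\newcommand{\vv}{\overline{v}}

\begin{document}

\title{Deciding Completeness of Clausal Proof Rules \\
       for Linear Temporal Specifications \\ over Arbitrary State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Deductive verifiers establish temporal properties by proof rules
that ask for invariants and well-founded relations.
Whether such a rule is complete is usually settled by hand, one rule at a time.
In this paper, we show that it can be decided.
The input is a B\"uchi automaton for the violations of the property
and a rule made of well-foundedness requirements and
function-free, equality-free clauses,
which mention initial states and program steps only in their premises.
Completeness for all programs, over state spaces of any size,
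is \textsc{NExpTime}-complete.
It coincides with completeness for countable programs
when annotations must be definable from the program in fixpoint logic.
In contrast, completeness for countable programs with unrestricted annotations
is undecidable, although this gap closes for Horn rules and for size-change rules.
As an application, the least number of state-based measures
in a sound and complete rule that compares them across single steps is computable,
and it can be exponential in the size of an LTL formula.
\end{abstract}

\section{Introduction}

Deductive verification reduces a temporal requirement on a program
to conditions on its individual steps.
The user supplies annotations, typically invariants and well-founded measures,
and a proof rule determines what has to be checked about them.
A rule should be sound, so that it accepts only correct programs.
It should also be complete, so that a failed proof of a correct program
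can always be repaired by better annotations.

The second requirement becomes pressing once tools let us \emph{assemble} rules.
In the weakest precondition calculus of Ernst~\cite{ernst},
a loop is annotated with a stack of induction and coinduction principles,
called hypotheses, and each stack leads to different verification conditions.
The calculus is complete relative to the principles that are available.
This leaves open how to tell whether a particular argument,
with its invariants and measures still to be chosen,
is strong enough for all programs that satisfy a given specification.

The traditional answer is a dedicated proof,
often by a transfinite construction~\cite{lps,gfmr,mp,vardi,kk}.
An algorithm seems too much to ask for.
The question quantifies over all infinite-state programs and all annotations,
and well-foundedness is not a first-order property.
Indeed, for the rules considered here,
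the corresponding question about soundness is undecidable (\cref{prop:sound}).

The \textbf{contribution} of this paper is a decision procedure for completeness,
together with an account of where decidability ends.
\begin{itemize}
\item Completeness of a clausal rule for an $\omega$-regular property is decidable,
both over arbitrary state spaces and over finite ones.
Every complete rule has a completeness proof of one fixed shape,
given by a finite table (\cref{thm:main}).
\item Between these two cases lies an undecidable one:
completeness for countable programs, with no restriction on the annotations
(\cref{thm:countable}).
\item For two common kinds of rules, countable programs behave like arbitrary ones.
A Horn rule is complete if it proves one particular integer program (\cref{thm:horn}).
A size-change rule is complete as soon as it is complete
for finite-state programs (\cref{thm:lift}).
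\item The least number of measures in a sound and complete rule
that compares state-based measures across single steps is computable.
For some LTL formulas of size~$O(m)$ it is~$2^m$ (\cref{thm:dim,thm:ltl}).
\end{itemize}

The \textbf{scope} of this paper is one rule and one property at a time.
State formulas of the specification are treated as propositions,
and programs may have unbounded nondeterminism.
The results apply to an argument in a calculus like Ernst's
once its side conditions have been written as clauses.
We do not decide completeness of a whole calculus with arbitrary temporal annotations,
and we do not cover rules with built-in arithmetic or existential quantifiers.
The proofs have not been mechanized.

\section{Preliminaries and Motivation}
\label{sec:preliminaries}

We fix finitely many propositions, with set of valuations~$\Lambda$,
and a finite set~$\mathit{Act}$ of action names.
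A \emph{property}~$\psi$ is an $\omega$-regular set of words
over $\Lambda \times \mathit{Act}$, for example the models of an LTL formula.

\begin{definition}[Programs]
A program~$P$ consists of a set~$S$ of states, a set $\init \subseteq S$,
relations $\step_a \subseteq S \times S$ for $a \in \mathit{Act}$,
and a labelling $\ell \colon S \to \Lambda$.
An execution is an infinite sequence $s_0 a_0 s_1 a_1 \cdots$
with $\init(s_0)$ and $\step_{a_i}(s_i,s_{i+1})$ for all~$i$.
The program is \emph{correct} for~$\psi$ if the trace
$(\ell(s_0),a_0)(\ell(s_1),a_1)\cdots$ of every execution is in~$\psi$.
\end{definition}
Structured programs fit this definition by including the control location in the state.
Correctness for $\psi = \false$ is termination.
We omit action names when there is only one,
and we call a program finite or countable if~$S$ is.

\begin{definition}[Proof Rules]
\label{def:rule}
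A rule~$\R$ consists of finitely many relation symbols, the \emph{unknowns},
and finitely many universally quantified clauses.
The atoms of a clause apply an unknown, a proposition, $\init$, or some~$\step_a$
to variables that range over states.
The symbols $\init$ and~$\step_a$ occur only negatively, that is, as premises.
Some unknowns of even arity are declared \emph{well-founded}.

A \emph{solution} of~$\R$ on a program interprets the unknowns so that all clauses hold
and no unknown~$W$ declared well-founded has an infinite chain of tuples
$W(\overline{s}_0;\overline{s}_1)$, $W(\overline{s}_1;\overline{s}_2)$, and so on.
If there is a solution, we say that~$\R$ \emph{proves} the program.
\end{definition}
Clauses with well-foundedness requirements are an established way
to write proof rules~\cite{hsf,utk}.
Unknowns may have any arity and either polarity.
Thus the format accommodates transition invariants~\cite{pr},
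the choice of a helpful direction~\cite{lps},
and annotations indexed by the states of an automaton~\cite{vardi}.
We encode measures in \cref{sec:measures}.

\begin{definition}[Soundness and Completeness]
A rule is \emph{sound} for~$\psi$ if every program that it proves is correct.
It is \emph{complete for a class} of programs if it proves every correct program in the class,
and \emph{complete} if it is complete for the class of all programs.
It is \emph{definably complete} if on every countable correct program~$P$
it has a solution that is definable over~$P$ in least fixpoint logic,
possibly with parameters.
\end{definition}
The last notion is in the spirit of relative completeness
with a fixpoint assertion language~\cite{mp}.
Note that it does not give the annotations access to an enumeration of the states.

\begin{example}[Recurrence]
\label{ex:recurrence}
Ernst verifies a prime number generator against a guarantee $\always\eventually p$
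by combining coinduction with a measure.
With the invariant~$I$ and the well-founded relation~$W$ left open,
this argument rests on the clauses
\begin{gather}
\init(x) \Rightarrow I(x)
\qquad\qquad
I(x) \land \step(x,y) \Rightarrow I(y)
\label{eq:inv}
\end{gather}
and $I(x) \land \lnot p(x) \land \step(x,y) \Rightarrow W(x;y)$.
\eoe
\end{example}

\begin{example}[Persistence]
\label{ex:persistence}
For $\eventually\always p$, one might let a measure decrease
until a second invariant~$J$ takes over. This adds to~\eqref{eq:inv} the clauses
\begin{gather*}
J(x) \Rightarrow p(x)
\qquad\qquad
J(x) \land \step(x,y) \Rightarrow J(y)
\\
I(x) \land \lnot J(x) \land \step(x,y) \Rightarrow W(x;y)
\end{gather*}
Both rules are sound, but only the first is complete.
\eoe
\end{example}

\section{The Completeness Test}
\label{sec:test}

In this section, we replace the quantifier over programs by a single generic program,
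and the quantifier over annotations by a finite search.
Let~$\A$ be a nondeterministic B\"uchi automaton for the \emph{complement} of~$\psi$,
with states~$Q$, initial states~$Q_0$, and accepting states~$F$.

\begin{definition}[Generic Program]
For a linear order~$X$, the states of the program~$\U(X)$ are the pairs $(\lambda,r)$
of a label $\lambda \in \Lambda$ and a partial function $r \colon Q \rightharpoonup X$.
Such a state is initial if $Q_0 \subseteq \dom r$.
There is an $a$-step from $(\lambda,r)$ to $(\lambda',r')$
if every transition of~$\A$ from some $q \in \dom r$ to some~$q'$
on the letter $(\lambda,a)$ satisfies
\begin{align*}
q' \in \dom r', \qquad r(q) \ge r'(q'), \qquad r(q) > r'(q') \ \text{ if } q \in F.
\end{align*}
\end{definition}
We call the elements~$r(q)$ the \emph{values} of the state.
Intuitively, $r(q)$ is a budget for visits to~$F$ by runs that continue from~$q$.
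The program~$\U(\omega)$ is an ordinary loop with finite control and $|Q|$~natural number variables,
which it havocs subject to assumed inequalities.
The program~$\U(\omega^2)$ uses a pair of variables for each value.

\begin{definition}[Types and Tables]
The \emph{type} of a tuple of states of~$\U(X)$ records their labels,
their domains, and the outcome of every comparison between two of their values.
A \emph{table} assigns to each unknown of arity~$m$ a set of types of $m$-tuples.
We write $\vu \sqsubseteq \vv$ if the tuples $\vu$ and~$\vv$ have the same type
and each value in~$\vu$ is at most the corresponding value in~$\vv$.
\end{definition}
There are finitely many tables,
and each of them interprets the unknowns on every~$\U(X)$.
We test tables over the rationals.
Every finite linear order embeds into~$\QQ$,
and two tuples in~$\U(\QQ)$ have the same type
exactly if an order automorphism of~$\QQ$ maps one to the other.

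\begin{algorithm}[Completeness Test]
\label{alg:test}
Given $\A$ and~$\R$, accept if some table passes both of the following checks on~$\U(\QQ)$.
\begin{enumerate}[(C1),leftmargin=*]
\item All clauses of~$\R$ hold.
\item For each~$W$ declared well-founded, the transitive closure~$W^+$
contains no pair $(\vu;\vv)$ with $\vu \sqsubseteq \vv$.
\end{enumerate}
The \emph{finite variant} has $\vu = \vv$ in place of $\vu \sqsubseteq \vv$.
\end{algorithm}
Both checks are effective.
The truth of a clause instance depends only on its type.
The composition of two relations that are unions of types is invariant under automorphisms.
It is therefore again a union of types,
which we find by enumerating the types of triples of tuples.
Iterating this computes~$W^+$.

\begin{theorem}[Decidability of Completeness]
\label{thm:main}
For a rule~$\R$ as in \cref{def:rule} and an $\omega$-regular property~$\psi$,
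the following are equivalent:
\begin{enumerate}[(i),leftmargin=*,widest=iii]
\item $\R$ is complete.
\item $\R$ is definably complete.
\item \Cref{alg:test} accepts.
\end{enumerate}
Moreover, $\R$ is complete for finite programs iff the finite variant accepts.
Both decision problems are \textsc{NExpTime}-complete when $\psi$ is given by~$\A$,
and they are in \textsc{2NExpTime} when $\psi$ is given in LTL.
\end{theorem}

\begin{example}[Running the Test]
For \cref{ex:recurrence}, take two initial states $q_0,q_1$,
where $q_0$ moves to both on any letter, and $q_1$ is accepting and loops on~$\lnot p$.
Let $I$ hold of the states with full domain,
and let $W$ relate two such states if the value of~$q_1$ decreases.
This table passes both checks.

For \cref{ex:persistence}, take the automaton that starts in~$q_0$,
and from either state moves to~$q_0$ on~$p$ and to the accepting state~$q_1$ on~$\lnot p$.
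The initial state $u = (p,\{q_0 \mapsto 1\})$ has steps to itself
and to $(\lnot p,\{q_0 \mapsto 1\})$.
By~(C1) we have $I(u)$ and $\lnot J(u)$, hence $W(u;u)$, which violates~(C2).
\eoe
\end{example}

\section{Correctness and Complexity}
\label{sec:theory}

We begin with the standard construction of ranks, cf.~\cite{vardi}.

\begin{lemma}[Ranks]
\label{lem:rank}
Consider a directed graph in which some arcs are called strict,
and no path contains infinitely many strict arcs.
Then there is an ordinal-valued function~$\rho$ on vertices
that does not increase along arcs and decreases along strict arcs.
Its values are finite for finite graphs and countable for countable graphs.
\end{lemma}
\begin{proof}
Write $v \succ w$ if some path from~$v$ to~$w$ contains a strict arc.
This relation is well-founded.
Let $\rho(v) = \sup\{\rho(w)+1 \mid v \succ w\}$.
For an arc from~$v$ to~$w$, everything below~$w$ is below~$v$,
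and $v \succ w$ if the arc is strict.
\qed
\end{proof}

\begin{lemma}[Genericity]
\label{lem:generic}
The program~$\U(\alpha)$ is correct for every ordinal~$\alpha$.
For every correct program~$P$ there are an ordinal~$\alpha$, finite if $P$ is,
and a map $h \colon P \to \U(\alpha)$ such that
the preimage under~$h$ of a solution is a solution.
The preimage of a table is definable over~$P$ in least fixpoint logic.
\end{lemma}
\begin{proof}
An accepting run of~$\A$ on a trace of~$\U(\alpha)$ would select
a non-increasing sequence of ordinals with infinitely many decreases.

For a correct~$P$, consider the reachable part of the product of~$P$ and~$\A$,
and call an arc strict if it leaves a vertex $(s,q)$ with $q \in F$.
\Cref{lem:rank} applies.
Let $h(s) = (\ell(s),r)$, where $r(q) = \rho(s,q)$ is defined iff $(s,q)$ is reachable.
Then~$h$ preserves labels, initial states, and steps.
As $\init$ and~$\step_a$ occur only in premises,
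$h$~maps a violated clause instance to a violated clause instance.
It also maps infinite chains to infinite chains.

Reachability and~$\succ$ are least fixpoints.
So is the comparison $\rho(v) \le \rho(w)$:
by induction on~$v$, it is the least relation~$\trianglelefteq$ such that
$v \trianglelefteq w$ whenever $\forall v' \prec v.\ \exists w' \prec w.\ v' \trianglelefteq w'$.
The preimage of a table is a Boolean combination of labels, reachability, and such comparisons.
\qed
\end{proof}

The next lemma explains check~(C2).

\begin{lemma}[Increasing Pairs]
\label{lem:pairs}
\begin{enumerate}[(a)]
\item Every infinite sequence of $m$-tuples in~$\U(\alpha)$
has an infinite subsequence that is increasing with respect to~$\sqsubseteq$.
\item If $\vu \sqsubseteq \vv$ in~$\U(\QQ)$, there is an automorphism~$g$ of~$\QQ$
with $g(\vu) = \vv$ such that, for every finite $Z \subseteq \QQ$,
the set $\bigcup_{i \ge 0} g^i(Z)$ is well-ordered of order type less than~$\omega^2$.
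\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pass to a subsequence of constant type.
Then use, once for each value position,
that every infinite sequence of ordinals has an infinite non-decreasing subsequence.

(b) Let $a_1 < \dots < a_l$ be the values of~$\vu$ and $b_1 < \dots < b_l$ those of~$\vv$,
so that $a_j \le b_j$.
Let~$g$ map $a_j$ to~$b_j$, be linear in between,
and be a translation on the two unbounded intervals (the identity if $l = 0$).
Then $g(z) \ge z$ for all~$z$.
The set in question is a finite union of non-decreasing sequences.
Hence it is well-ordered, and its order type has only finitely many limit ordinals below it.
\qed
\end{proof}

To turn arbitrary solutions into tables we use three partition theorems.
Let the $N$-element subsets of a set be coloured with a fixed finite number of colours,
and call a subset \emph{homogeneous} if all its $N$-element subsets have the same colour.
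By Ramsey's theorems~\cite{ramsey}, every infinite set has an infinite homogeneous subset,
and every sufficiently large finite set has one of a prescribed finite size.
By the Erd\H{o}s--Rado theorem~\cite{er}, the cardinal $\kappa = \beth_{N-1}^+$
has a homogeneous subset of order type~$\omega_1$.

\begin{lemma}[Tables from Solutions]
\label{lem:table}
If~$\R$ proves $\U(\alpha)$ for all ordinals~$\alpha$,
then some table is a solution on~$\U(\omega_1)$.
If~$\R$ proves $\U(m)$ for all finite~$m$,
then some table is a solution on all these~$\U(m)$.
\end{lemma}
\begin{proof}
Let $N \ge 1$ bound the number of values in an argument tuple of any unknown.
Take a solution on~$\U(\alpha)$. It restricts to a solution on~$\U(Z)$ for every $Z \subseteq \alpha$.
Colour each $N$-element set~$Z$ by this restriction,
transported to~$\U(N)$ along the unique order isomorphism.
The number of colours is finite and independent of~$\alpha$.

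Let~$H$ be homogeneous, and let $Y \subseteq H$ be such that
every finite subset of~$Y$ has $N$~elements of~$H$ above it.
Given two argument tuples of the same type in~$\U(Y)$,
extend the value set of each to size~$N$ by larger elements of~$H$.
Both tuples are then transported to the same tuple of~$\U(N)$,
so they satisfy the same unknowns.
Hence the solution on~$\U(Y)$ is given by a table.

For the first claim, take $\alpha = \kappa$ and $Y = H$ of type~$\omega_1$.
For the second, Ramsey's theorem provides arbitrarily large finite~$Y$.
One of the finitely many tables works for infinitely many sizes, and by restriction for all.
\qed
\end{proof}

For lower bounds, we use rules for termination of a special form.
Let~$\Phi$ be a set of clauses with well-foundedness declarations
over unknowns and a symbol~$<$ that occurs only in premises.
With fresh unknowns $I$ and~$W$, the rule~$\R_\Phi$ consists of~\eqref{eq:inv},
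the clause $I(x) \land \step(x,y) \Rightarrow W(x;y)$ with $W$ well-founded,
and~$\Phi$, in which each $y < x$ is replaced by $I(x) \land \step(x,y)$.
The \emph{countdown} of a well-order~$X$ is the terminating program with states~$X$,
all initial, that can step from any element to any smaller one.

\begin{lemma}[Termination Rules]
\label{lem:term}
The rule $\R_\Phi$ is sound for termination.
If it proves the countdown of~$X$, then~$\Phi$ has a solution on $(X,<)$.
If~$\Phi$ has a solution on every (countable) nonzero ordinal,
then $\R_\Phi$ is complete (for countable programs).
\end{lemma}
\begin{proof}
An execution would be a $W$-chain.
On a countdown, $I$ must hold everywhere.
On a terminating program, let~$I$ be the reachable states and $W$ the steps between them.
Map each reachable state to its rank under~$W$ and all other states to~$0$,
and take the preimage of a solution of~$\Phi$.
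\qed
\end{proof}

\begin{proof}[of \cref{thm:main}]
\emph{(iii) implies (i) and (ii).}
Let a table pass both checks.
Its clauses hold on every~$\U(\alpha)$, because each instance has a copy in~$\U(\QQ)$.
By \cref{lem:pairs}(a), an infinite $W$-chain in~$\U(\alpha)$ would contain
a finite segment from some~$\vu$ to some $\vv \sqsupseteq \vu$,
whose copy in~$\U(\QQ)$ violates~(C2).
So the table is a solution on every~$\U(\alpha)$, and \cref{lem:generic} applies.

\emph{(i) implies (iii).}
By \cref{lem:generic,lem:table}, some table is a solution on~$\U(\omega_1)$.
All types occur there, so it passes~(C1).
Suppose a finite $W$-chain in~$\U(\QQ)$ leads from $\vu$ to $\vv \sqsupseteq \vu$,
and let~$Z$ be the set of its values.
Take~$g$ from \cref{lem:pairs}(b).
The images of the chain under $g^0, g^1, \dots$ join to an infinite $W$-chain.
Its values form a countable well-order, so it has a copy in~$\U(\omega_1)$, a contradiction.

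\emph{(ii) implies (i).}
This is a L\"owenheim--Skolem argument.
Let~$P$ be a correct program with no solution.
For a large regular cardinal~$\theta$, take a countable elementary submodel of~$H_\theta$ containing~$P$.
Let~$M$ be its transitive collapse and~$P'$ the image of~$P$.
The program~$P'$ is countable, and it is correct because it embeds into~$P$.
By elementarity, every interpretation of the unknowns over~$P'$ that belongs to~$M$
has, in~$M$, a violated clause instance or a forbidden infinite chain.
These are genuine counterexamples because~$M$ is transitive.
But~$M$ satisfies set theory without the power set axiom,
so the transfinite iteration of a positive first-order operator over~$P'$
terminates in~$M$ and is absolute.
Thus all fixpoint-definable relations over~$P'$ belong to~$M$,
and no solution on~$P'$ is definable.

\emph{Finite programs.}
On a finite set, well-founded means acyclic.
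Hence a table passes the finite variant iff it is a solution on all finite~$\U(m)$.
Apply \cref{lem:generic,lem:table}.

\emph{Upper bounds.}
There are at most $|\Lambda|^m (m|Q|+1)^{m|Q|}$ types of $m$-tuples.
So a table has exponential size, and both checks take exponential time.
The translation from LTL to~$\A$ costs another exponential~\cite{vw}.

\emph{Lower bound.}
Satisfiability of equality-free clauses with constants but no other function symbols
is \textsc{NExpTime}-hard~\cite{lewis}.
By writing constants in binary, we may assume that they are $0$ and~$1$,
and that the domain is $\{0,1\}$.
Given such clauses, replace the constants by variables $x_0,x_1$
and add these as arguments to every predicate.
Give each clause the premises $x_0 < x_1$ and $D(x_0,x_1,z)$ for each original variable~$z$.
Add the clauses $D(x_0,x_1,x_0)$ and $D(x_0,x_1,x_1)$, and call the result~$\Phi$.
A model of the given clauses, copied to each pair $x_0 < x_1$, solves~$\Phi$ on any ordinal.
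Conversely, a solution of~$\Phi$ on the ordinal~$2$ yields a model.
By \cref{lem:term}, satisfiability is equivalent to completeness of~$\R_\Phi$,
and also to its completeness for finite programs.
\qed
\end{proof}

\section{Countable State Spaces}
\label{sec:countable}

The proof of \cref{lem:table} passes through an uncountable program.
We now show that this cannot be avoided.
An annotation of a countable program may use an enumeration of its states,
and a rule can force enough of that structure into its solutions to run a counter machine.

\begin{theorem}[Undecidability for Countable Programs]
\label{thm:countable}
It is undecidable whether a rule is complete for countable programs,
even when the property is termination and the rule is known to be sound.
\end{theorem}

We reduce from the halting problem for deterministic two-counter machines
started with zero counters~\cite{minsky}.
Given predicates $\Start$ and~$\Next$, we simulate a machine by Horn clauses
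with unknowns $\Num$ and~$C_l$ for each location~$l$:
\begin{align*}
\Start(o) &\Rightarrow \Num(o,o) \land C_{l_0}(o,o,o)
   && \text{$l_0$ initial} \\
\Num(o,s) \land \Next(s,t) &\Rightarrow \Num(o,t) \\
C_l(o,s,d) \land \Next(s,t) &\Rightarrow C_{l'}(o,t,d)
   && \text{increment} \\
C_l(o,t,d) \land \Num(o,s) \land \Next(s,t) &\Rightarrow C_{l'}(o,s,d)
   && \text{decrement} \\
C_l(o,o,d) &\Rightarrow C_{l'}(o,o,d)
   && \text{zero test} \\
C_l(o,s,d) &\Rightarrow \false
   && \text{$l$ halting}
\end{align*}
There is one clause for each transition from $l$ to~$l'$,
and the second counter is treated symmetrically.
Call~$\Next$ \emph{graded} if, for each start point~$o$ and each~$t$,
all $\Next$-walks from $o$ to~$t$ have the same length.

\begin{lemma}[Simulation]
\label{lem:machine}
If the machine halts within $m$~steps and some start point begins a $\Next$-walk of length~$m$,
the clauses have no solution.
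If the machine does not halt and~$\Next$ is graded, they have a solution.
\end{lemma}
\begin{proof}
For a walk $o = t_0,\dots,t_m$, each configuration $(l,i,j)$ of the run
yields $C_l(o,t_i,t_j)$.
Conversely, let~$\Next$ be graded.
By induction on derivations, each derivable fact $C_l(o,s,d)$ describes a configuration of the run,
whose counters are the lengths of the walks from~$o$ to $s$ and~$d$.
So the derivable facts form a solution.
\qed
\end{proof}

\begin{proposition}[Undecidability of Soundness]
\label{prop:sound}
It is undecidable whether a rule is sound for termination.
\end{proposition}
\begin{proof}
Take the clauses above with $\Start = \init$ and $\Next = \step$.
If the machine halts, no program with an execution is proved.
Otherwise the program consisting of one infinite path is proved.
\qed
\end{proof}

For completeness we cannot take $\Next = \step$, since countdowns are not graded.
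Instead, we let two ordinals be approximated from above as the enumeration proceeds,
and we count how often the changes of the two approximations alternate.
The following clauses describe such approximations.
Here $W_1,W_2,W_3$ are declared well-founded, and $s,s',t,t'$ play the role of times.
\begin{align}
t < t' \land \lnot\Seen(z,t) &\Rightarrow W_1(z,t;z,t')
  \label{eq:seen} \\
x < x' \land \lnot\Same(x,x',t) &\Rightarrow W_2(x,t;x',t)
  \label{eq:same} \\
\Seen(s,t) \land \lnot\Idle(x,s,t) \qquad & \nonumber \\
{} \land \Same(x,x',t) \land \Seen(t,s') &\Rightarrow W_3(x,s;x',s')
  \label{eq:idle} \\
x < z \land z < x' \land \Same(x,x',s) \land \Seen(z,t) &\Rightarrow \lnot\Idle(x,s,t)
  \label{eq:active}
\end{align}
Abbreviate $\Seen(s,t) \land \lnot\Idle(x,s,t) \land \Idle(y,s,t)$ by $\Tick_{xy}(s,t)$, and add
\begin{align}
\Tick_{yx}(u,t) \Rightarrow \Start_{xy}(t)
\qquad
\Tick_{xy}(s,u) \land \Tick_{yx}(u,t) \Rightarrow \Next_{xy}(s,t)
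\label{eq:next}
\end{align}
Subscripts denote additional arguments.
Let~$\Phi$ consist of \eqref{eq:seen}--\eqref{eq:next} and the machine clauses,
whose predicates all receive the additional arguments $x,y$.

\begin{lemma}[Solutions from Enumerations]
\label{lem:enum}
If the machine does not halt, $\Phi$ has a solution on every countable ordinal $\alpha > 0$.
\end{lemma}
\begin{proof}
Fix an injection $\tau \colon \alpha \to \NN$.
Let $[x]_n$ be the least $z \ge x$ with $\tau(z) \le n$, or~$\alpha$ if there is none.
It is non-increasing in~$n$ and non-decreasing in~$x$,
and for fixed~$n$ it takes finitely many values. Define
\begin{align*}
\Seen(z,t) &\iff \tau(z) \le \tau(t) \\
\Same(x,x',t) &\iff [x]_{\tau(t)} = [x']_{\tau(t)} \\
\Idle(x,s,t) &\iff [x]_{\tau(s)} = [x]_{\tau(t)}
\end{align*}
and let $W_1,W_2,W_3,\Start,\Next$ be the least relations that satisfy their clauses.

A $W_1$-chain runs through distinct~$t$ with $\tau(t) < \tau(z)$, so it is finite.
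Along a $W_2$-chain, $[x]_{\tau(t)}$ strictly increases within a finite set.
The premise of~\eqref{eq:idle} gives
$[x]_{\tau(s)} > [x]_{\tau(t)} = [x']_{\tau(t)} \ge [x']_{\tau(s')}$,
so $W_3$ is well-founded too.
The premise of~\eqref{eq:active} gives
$[x]_{\tau(t)} \le z < x' \le [x']_{\tau(s)} = [x]_{\tau(s)}$, as required.

By \cref{lem:machine}, it remains to show that each $\Next_{xy}$ is graded.
Mark $n \ge 1$ with a subset of $\{1,2\}$,
containing~$1$ iff $[x]_n \ne [x]_{n-1}$ and~$2$ iff $[y]_n \ne [y]_{n-1}$.
Let~$w_t$ be the word of nonempty marks up to~$\tau(t)$,
and let~$b(t)$ be the number of its maximal blocks of equal letters.
If $\Tick_{xy}(s,t)$, then~$w_t$ extends~$w_s$ by a nonempty block of~$\{1\}$.
If $\Tick_{yx}(s,t)$, it extends it by a nonempty block of~$\{2\}$.
Thus~$w_t$ ends in~$\{2\}$ at every point~$t$ of a walk from a start point,
and each step of the walk increases~$b$ by exactly two.
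\qed
\end{proof}

For the converse, we must find many alternations in an \emph{arbitrary} solution.
For $k \ge 2$, let the well-order~$X_k$ consist of the natural numbers, which we call \emph{clocks},
followed by the strictly increasing $k$-tuples of natural numbers in lexicographic order.
The \emph{digits} of a tuple are its entries, and a clock is its own only digit.

\begin{lemma}[Forced Alternations]
\label{lem:forced}
If the machine halts within $m$~steps, $\Phi$ has no solution on~$X_k$ for $k = m+2$.
\end{lemma}
\begin{proof}
Suppose there is one.
The \emph{pattern} of a list of elements says which of them are clocks
and how all their digits compare.
We apply Ramsey's theorem once for each pattern of at most three elements.
This gives an infinite set of digits on which $\Seen$, $\Same$, and~$\Idle$
depend only on the pattern of their arguments.
After restricting and renumbering, we may assume this set is~$\NN$.

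Let~$t$ be a clock that is not a digit of the tuple~$x$, and let~$x$ have a digit above~$t$.
A \emph{$t$-shift} of~$x$ is a tuple~$x'$ that has the same digits below~$t$
and whose other digits exceed all digits of~$x$. Note that $x < x'$.
We establish four facts, in which $s$ and~$t$ are clocks.
\begin{enumerate}[(a),leftmargin=*]
\item \emph{$\Seen(z,t)$ holds if $t$ exceeds all digits of~$z$.}
Otherwise it fails for all larger clocks too, and~\eqref{eq:seen} yields an infinite chain.

\item \emph{$\Same(x,x',t)$ holds if $x'$ is a $t$-shift of~$x$.}
Continue $x,x'$ to an infinite sequence of successive $t$-shifts.
All consecutive pairs have the same pattern together with~$t$.
If the claim failed, \eqref{eq:same} would yield an infinite chain.

\item \emph{$\Idle(x,s,t)$ holds if $s < t$, and the tuple~$x$ has a digit above~$t$ but none in $[s,t]$.}
Suppose not.
Choose clocks $s' < t'$ above the digits of~$x$,
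and a $t$-shift~$x'$ of~$x$ whose new digits exceed~$t'$.
By (a), (b), and~\eqref{eq:idle} we get $W_3(x,s;x',s')$.
Since $(x',s',t')$ has the same pattern as $(x,s,t)$, we can repeat this forever.

\item \emph{$\Idle(x,s,t)$ fails if $s$ is not a digit of the tuple~$x$,
the least digit of~$x$ above~$s$ is~$d$, and $t > d+k$.}
Let~$z$ consist of the digits of~$x$ below~$s$, followed by $d+1,d+2,\dots$.
Let~$x'$ be an $s$-shift of~$x$ whose new digits exceed~$t$.
Then $x < z < x'$, and (a), (b), and~\eqref{eq:active} apply.
\end{enumerate}
Now let $t_j = (k+2)j$ for $0 \le j \le 2m+1$.
For $j \le 2m$, make $t_j + 1$ a digit of~$y$ if $j$ is even and of~$x$ if $j$ is odd.
Fill up both tuples with digits above~$t_{2m+1}$.
Each needs at least one of these, as $k = m+2$.
By (a), (c), and~(d), we have $\Tick_{yx}(t_j,t_{j+1})$ for even~$j$
and $\Tick_{xy}(t_j,t_{j+1})$ for odd~$j$.
So $t_1,t_3,\dots,t_{2m+1}$ is a $\Next_{xy}$-walk of length~$m$ from a start point,
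which contradicts \cref{lem:machine}.
\qed
\end{proof}

\begin{proof}[of \cref{thm:countable}]
By \cref{lem:term,lem:enum,lem:forced}, the sound rule~$\R_\Phi$
is complete for countable programs iff the machine does not halt.
\qed
\end{proof}

The rule~$\R_\Phi$ lets the annotation choose between alternatives.
A \emph{Horn rule} does not: each of its clauses has at most one positive occurrence of an unknown.

\begin{theorem}[Horn Rules]
\label{thm:horn}
A Horn rule is complete iff it proves the program~$\U(\omega^2)$.
In particular, it is complete iff it is complete for countable programs.
\end{theorem}
\begin{proof}
Only the direction from right to left needs proof.
Consider the facts on~$\U(\QQ)$ that are derivable by the clauses with a positive unknown.
They are invariant under automorphisms, so they form a table.
If the rule is incomplete, this table fails a check.
The failure is witnessed by finitely many facts:
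those of a violated clause without a positive unknown,
or those of a $W$-chain from $\vu$ to $\vv \sqsupseteq \vu$.
Let~$Z$ be the finite set of values in the witness and in derivations of its facts.
In the first case, there is no solution on~$\U(Z)$.
In the second, take~$g$ from \cref{lem:pairs}(b) and let $X = \bigcup_i g^i(Z)$.
A solution on~$\U(X)$ would contain the images of the chain under all~$g^i$,
and hence an infinite chain.
Both $Z$ and~$X$ embed into~$\omega^2$, so there is no solution on~$\U(\omega^2)$.
\qed
\end{proof}

\section{Rules with Measures}
\label{sec:measures}

Many rules ask for a finite case distinction and a few measures.
We can use tables to find out how many measures a property needs.

\begin{definition}[Measure Rules]
A rule with $k$~measures has a finite set of \emph{modes}, each carrying a label,
and a set of initial modes.
For all modes $c,c'$ and actions~$a$, it has a Boolean combination~$V_{c,a,c'}$ of comparisons among
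$\delta_1(x),\dots,\delta_k(x),\delta_1(y),\dots,\delta_k(y)$.
A solution gives each state~$s$ a mode with label~$\ell(s)$ and ordinals $\delta_1(s),\dots,\delta_k(s)$.
Initial states must have initial modes,
and each $a$-step from~$x$ in mode~$c$ to~$y$ in mode~$c'$ must satisfy~$V_{c,a,c'}$.

In a \emph{size-change rule}, each~$V_{c,a,c'}$ is $\false$ or a conjunction of \emph{descents},
which are atoms $\delta_i(x) \ge \delta_j(y)$ or $\delta_i(x) > \delta_j(y)$.
\end{definition}
Invariants are expressed by modes, and a lexicographic tuple counts as one ordinal.
For example, the method of helpful directions is a size-change rule with one measure,
which must decrease whenever the direction changes or a helpful step occurs,
and which otherwise must not increase.
Measures depend on the program state alone; no ghost variables are added.

Measure rules are instances of \cref{def:rule}.
We use a unary unknown for each mode and binary unknowns for the comparisons,
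with clauses stating that these form a total preorder on $S \times \{1,\dots,k\}$.
It suffices to declare the $k$~relations $\delta_i(x) > \delta_i(y)$ well-founded,
since an infinite descending sequence repeats some index infinitely often.

For a size-change rule, a \emph{mode path} is a sequence $c_0 a_0 c_1 a_1 \cdots$
that starts in an initial mode and in which no~$V_{c_t,a_t,c_{t+1}}$ is $\false$.
It is \emph{descending} if, from some time on, there are indices~$i_t$
such that $V_{c_t,a_t,c_{t+1}}$ contains a descent from $i_t$ to~$i_{t+1}$,
and infinitely many of these descents are strict.

\begin{lemma}[Soundness of Size-Change Rules]
\label{lem:sct}
A size-change rule is sound iff every mode path whose trace violates~$\psi$ is descending.
This is decidable.
\end{lemma}
\begin{proof}
This is the size-change principle~\cite{ljb}.
Under a solution, the mode path of an execution is not descending.
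Conversely, a mode path that is not descending can be viewed as a program with states~$\NN$,
and \cref{lem:rank} provides a solution on it.
A B\"uchi automaton recognizes the descending paths by guessing the~$i_t$,
so the condition is an inclusion of $\omega$-regular languages.
\qed
\end{proof}

\begin{theorem}[From Finite to Infinite Programs]
\label{thm:lift}
If a size-change rule for an $\omega$-regular property is complete for finite programs,
then it is complete.
\end{theorem}
\begin{proof}
By \cref{lem:table}, one assignment of modes to types of states
extends to a solution on every finite~$\U(m)$.
Use this assignment on~$\U(\alpha)$.
Initial states get initial modes, and no step has the condition~$\false$,
because these facts depend only on types.
Form the graph on pairs $(u,i)$ of a state and an index,
with an arc from $(u,i)$ to $(v,j)$ for each descent from $i$ to~$j$
demanded by a step from $u$ to~$v$.
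Strict descents give strict arcs.
By \cref{lem:rank,lem:generic}, it suffices to exclude a path
$(u_0,i_0),(u_1,i_1),\dots$ with infinitely many strict arcs.

Given such a path, \cref{lem:pairs}(a) yields $t < t'$
with $i_t = i_{t'}$ and $u_t \sqsubseteq u_{t'}$, such that the arc at~$t$ is strict.
Lowering the values of the target of a step in the generic program gives another step.
So the step from~$u_{t'-1}$ to~$u_{t'}$ can be redirected to~$u_t$.
The modes are unchanged, so it demands the same descents.
We obtain a cycle with a strict arc.
It has a copy over some finite~$\U(m)$, where measures exist, a contradiction.
\qed
\end{proof}

Let the \emph{dimension} of~$\psi$ be the least~$k$
for which there is a sound and complete rule with $k$~measures.
It is at most~$|Q|$, since the definition of the generic program
is itself such a rule, with modes $(\lambda,\dom r)$.
There is no bound on the number of modes in this definition,
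so it is not evident that the minimum can be found.

\begin{theorem}[Computing the Dimension]
\label{thm:dim}
The dimension of an $\omega$-regular property is attained by a size-change rule
whose modes are the types of single states of the generic program.
The dimension and such a rule can be computed from~$\A$.
\end{theorem}
\begin{proof}
For each~$k$ there are finitely many size-change rules with these modes,
and we can test them by \cref{lem:sct,thm:main}. So it suffices to prove the first claim.

Let~$\R$ be a sound and complete rule with $k$~measures.
By \cref{thm:main}, some table passes both checks.
It assigns $\R$-modes to the states of~$\U(\QQ)$
and totally preorders the expressions~$\delta_i(u)$. By~(C2),
\begin{align}
u \sqsubseteq v \quad \text{implies} \quad \delta_i(u) \le \delta_i(v).
\label{eq:mono}
\end{align}
Let the modes of~$\R'$ be the types of states, the types of initial states being initial.
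Its condition for $(c,a,c')$ is $\false$ if $\U(\QQ)$ has no $a$-step between these types.
Otherwise it is the conjunction of all descents that hold on every such step.
The table solves~$\R'$ on every~$\U(\alpha)$, so~$\R'$ is complete.

For soundness, we first find worst-case steps.
Let the condition for $(c,a,c')$ not be $\false$, and let~$u$ have type~$c$.
Using automorphisms, we see that~$u$ has an $a$-successor of type~$c'$,
and that each descent missing from the condition fails for one such successor.
The pointwise maximum of these finitely many successors is again an $a$-successor of type~$c'$.
By~\eqref{eq:mono}, the step to it satisfies \emph{exactly} the descents demanded by~$\R'$.

Now take a mode path of~$\R'$ that is not descending.
Realize it by an execution $u_0 a_0 u_1 \cdots$ of~$\U(\QQ)$ made of worst-case steps.
Form the graph on pairs $(t,i)$ with an arc from $(t,i)$ to $(t',j)$
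if $|t-t'| \le 1$ and $\delta_i(u_t) \ge \delta_j(u_{t'})$.
The arc is strict if the inequality is.
Suppose a path in this graph has infinitely many strict arcs.
It visits each vertex finitely often, so its times tend to infinity.
Consider its last visit to each sufficiently large time~$t$.
By transitivity, consecutive last visits are related by descents, infinitely many of them strict.
These descents are demanded by~$\R'$, so the mode path is descending, a contradiction.

Hence \cref{lem:rank} yields ordinals that reproduce all comparisons
within and between consecutive states.
With the modes from the table, they solve~$\R$ on the program consisting of this one execution.
As~$\R$ is sound, its trace is in~$\psi$.
By \cref{lem:sct}, $\R'$ is sound.
\qed
\end{proof}

\begin{theorem}[Dimension of LTL]
\label{thm:ltl}
An LTL formula of size~$n$ has dimension~$2^{O(n)}$.
For $m \ge 1$, the formula
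$\psi_m = \bigvee_{i=1}^m (\always\eventually p_i \land \always\eventually q_i)$
has dimension exactly~$2^m$.
\end{theorem}
\begin{proof}
The first claim follows from the size of~$\A$.
For $T \subseteq \{1,\dots,m\}$, let $\lambda_T = \{p_i \mid i \in T\} \cup \{q_i \mid i \notin T\}$.
A trace violates~$\psi_m$ iff, for some~$T$, its labels are eventually contained in~$\lambda_T$.
So it suffices to have an invariant and one measure for each~$T$,
which decreases on steps from states in the invariant whose label is contained in~$\lambda_T$.

For the lower bound, consider the program whose states, all initial,
are the vectors $r = (r_T)_T$ of natural numbers, with label~$\emptyset$,
and the pairs $(T,j)$ with $j \in \NN$, with label~$\lambda_T$.
It steps from $r$ to $(T,j)$ if $j < r_T$, and from $(T,j)$ to any~$r'$ with $r'_T = j$.
We call these two steps a \emph{$T$-round}.
No execution ends in $T$-rounds for a single~$T$, so the program is correct.

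By \cref{thm:dim}, we need only consider a sound size-change rule that proves this program.
Fix a solution and an order on the coordinates.
By Ramsey's theorem, after restricting to an infinite set of numbers and renumbering,
all strictly increasing vectors have one mode~$c$, and all $(T,j)$ have a mode~$d_T$.
The mode path $(c\,d_T)^\omega$ violates~$\psi_m$, so it is descending.
Some index recurs at~$c$ with a strict descent in between.
Thus there are $i(T)$ and~$L_T$ such that $\delta_{i(T)}$ strictly decreases
along any $L_T$ consecutive $T$-rounds through increasing vectors.

Let $T \ne T'$.
Confine the coordinates to long disjoint intervals, placed in the chosen order.
Pick vectors with $r_T = r'_T + L_T$ and $r'_{T'} = r_{T'} + L_{T'}$.
Then $T$-rounds lead from $r$ to~$r'$ and $T'$-rounds lead back, which gives
$\delta_{i(T)}(r) > \delta_{i(T)}(r')$ and $\delta_{i(T')}(r') > \delta_{i(T')}(r)$.
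Hence $i(T) \ne i(T')$, and there are at least $2^m$ measures.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Our starting point is the calculus of Ernst~\cite{ernst},
which makes the induction principles a parameter of the loop rule.
Completeness of individual rules is established for fair termination
by Lehmann, Pnueli, and Stavi~\cite{lps} and by Grumberg et al.~\cite{gfmr},
and for general temporal properties
by Manna and Pnueli~\cite{mp}, Vardi~\cite{vardi}, and Klarlund and Kozen~\cite{kk}.
Recently, Lotan et al.~\cite{timers} gave a sound and complete reduction
from first-order LTL to termination, which covers more properties than we do.
These works prove a specific method complete.
Clause-based verifiers~\cite{hsf,utk} search for a solution on one given program.
We are not aware of an earlier procedure that takes a rule as input
and decides whether it suffices for all programs.

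The generic program is Vardi's ranking construction~\cite{vardi}
read as a universal graph, in the sense used by Ohlmann~\cite{ohlmann}.
Casares and Ohlmann~\cite{co} use such graphs to decide positionality of $\omega$-regular objectives
and to lift it from finite to infinite games.
\Cref{thm:lift} is a statement of the same flavour about proof rules.

Reducing universal sentences to order types goes back to Ramsey~\cite{ramsey}.
The closest decidability results are those on canonical functions
by Bodirsky, Pinsker, and Tsankov~\cite{bpt}
and on homomorphisms between definable structures by Klin et al.~\cite{klot}.
The finite variant of our test follows their method.
That method does not control infinite chains.
For these we use the Erd\H{o}s--Rado theorem, a standard source of indiscernibles in model theory.
The idea behind \cref{sec:countable}, that interleavings of digits survive
the passage to homogeneous sets, is familiar from partition calculus,
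notably from Specker's colourings~\cite{specker} and Todor\v{c}evi\'c's oscillations~\cite{todorcevic}.

Well-foundedness of one given relation defined by order constraints
is the subject of size-change termination~\cite{ljb}
and of Ben-Amram's work on monotonicity constraints~\cite{benamram}.
Check~(C2) is a criterion for that known problem,
and the last-visit argument in \cref{thm:dim} is close to his treatment of stable systems.
Ben-Amram and Lee~\cite{bl} prove exponential lower bounds
on explicit ranking expressions for given size-change programs.
The dimension instead belongs to the specification, and it allows arbitrary functions as measures.

\section{Conclusion}
\label{sec:conclusion}

We have shown that completeness of a clausal proof rule for an $\omega$-regular property
is decidable over arbitrary state spaces.
The reason is that a complete rule can always be solved by annotations
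that depend only on the labels, on which of the standard ranks are defined, and on how they compare.
The same normal form lets us compute a measure rule with as few measures as possible.
For countable programs with unrestricted annotations the question is undecidable in general,
but for Horn rules and size-change rules our test answers it too.
Open questions are the exact complexity for LTL input,
and whether a similar test exists for specifications that quantify over data across time.

\end{document}
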